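# Nonlocal Quasi-continuum Reduction of Insulating Reduced Hartree–Fock Crystals at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-continuum-like methods for electronic structure keep the unknowns of a few representative cells and recover the others by interpolation. We justify this idea for the zero-temperature reduced Hartree–Fock model (Kohn–Sham theory without exchange-correlation) on a fixed real-space grid, with unscreened Coulomb interaction and without periodic boundary conditions. The structure lies in a cube of $L^3$ cells, has clamped nuclei, and is periodic between at most $J$ cutting planes in each coordinate direction. This allows axis-parallel facets and interfaces as well as charged point defects. The ground state is assumed to have a spectral gap and a bounded electrostatic potential, uniformly in $L$.

Under these assumptions, the density matrix obeys bounds of analytic type in the cell index. It is therefore determined to accuracy $\epsilon$ by a number of representative cells that is polynomial in $J$ and $\log(L/\epsilon)$. We construct a convex reduced problem of comparable size whose minimizers all approximate the ground state. As a consequence, the total energy and a compressed form of the entire density matrix can be computed to absolute accuracy $\epsilon$ in $(J\log(L/\epsilon))^{O(1)}$ real-number operations, without an initial guess.

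## 1. Introduction

This work asks how much computation is needed to find the electronic ground state of a large structure that is crystalline almost everywhere. A faceted nanocrystal with a few impurities is specified by a few numbers, but its energy is minimized over a number of variables that grows at least like its volume.

Anitescu, Negrut, Zapol, and El-Azab [1] proposed to retain the electron density only in representative cells and to interpolate it in between. They proved that the resulting reduced problems are locally well posed, provided, among other conditions, that the exact solution is close to its interpolant. This *Interpolation Assumption* was tested on small examples, and Kohn–Sham models, whose kinetic energy is not an explicit function of the density, were left for future work. Three questions remain. Is the Interpolation Assumption true for such a model? How many representative cells are needed? Can the reduced problem be formed and solved without visiting the other cells?

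Several methods pursue the same goal [7, 14, 15, 24], and tensor networks have been applied to very large tight-binding systems [2]. Their accuracy for self-consistent Coulomb problems is supported by computation and asymptotics. On the rigorous side, off-diagonal decay of the density matrix underlies linear-scaling methods [5, 20]. Asymptotic descriptions are known for smoothly deformed Kohn–Sham crystals [12]. Algebraic convergence rates are known for defects governed by short-range potentials [8, 13] and for reduced Hartree–Fock supercells in the quadratic response regime [16]. Local perturbations are screened exponentially in the Thomas–Fermi–von Weizsäcker model [22], and so are small ones in the reduced Hartree–Fock model at positive temperature [21]. An insulator at zero temperature, however, screens only partially [10]. The fields of its surfaces and defects reach every cell, so the interior cannot be replaced by copies of one bulk cell.

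We answer the three questions for the reduced Hartree–Fock model [9] on a fixed grid. We assume that the data are piecewise periodic on axis-parallel boxes and that the ground state has a gap and a bounded potential.

- Theorem 1 bounds the $k$th cell-to-cell difference of the density matrix by $k!\,(C\log^3L/d)^k$, where $d$ is the distance to the nearest break in periodicity *in that direction*. The estimate therefore holds along surfaces and edges as well as in the bulk.
- Theorem 2 deduces the Interpolation Assumption with exponentially small error, and shows that an explicit convex reduced problem attains this accuracy.
- Theorem 3 shows that this problem can be formed and solved in $(J\log(L/\epsilon))^{O(1)}$ operations. Here $\epsilon$ bounds the error in the total energy, not the energy per atom.

Neither the interaction nor the defects need be small, and the solution is not assumed close to a periodic one. To our knowledge, this is the first proof of sublinear cost at arbitrary accuracy for a self-consistent orbital-based model with Coulomb interaction, surfaces, and defects. The exponent is large, and we make no claim of practical efficiency.

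Several ingredients are borrowed. Large-scale analyticity was established for linear periodic elliptic equations by Armstrong, Kuusi, and Smart [3], whose result is the closest antecedent of Theorem 1. Weights whose power grows with the order of differentiation appear in [18]. Graded meshes of high degree come from $hp$ finite elements [23], Gram matrix certificates of positivity from the theory of sums of squares [17], and separable expansions of the Coulomb kernel from [6, 19]. The main new point is that the cell-to-cell difference of the potential solves an equation with a nonnegative response operator whose row sums are *quadratic* in cell-to-cell differences (Lemma 1). This structure takes the place of screening.

Section 2 defines the full and the reduced problem. Section 3 states and proves the three theorems. Section 4 gives conditions under which the assumptions hold at every system size.

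**Notation.** On $\mathbb Z^3$, $|x|$ is the $\ell^1$ norm, $\nabla$ is the forward difference gradient, and $-\Delta=\nabla^T\nabla$. The Coulomb operator $G=(-\Delta)^{-1}$ is convolution with a kernel satisfying $0<G(x)\le G(0)$, and $\|f\|_G^2=\langle f,Gf\rangle$. We write $\|\cdot\|$ for the $\ell^2$ and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Functions are identified with diagonal matrices, and $\rho_\gamma(x)=\gamma(x,x)$. The constants $C,c>0$ depend only on the parameters $a,B,g$ introduced below.

## 2. Formulation of the Reduced Problem

A cell consists of $a^3$ grid points. We write $x=an+u$, with cell index $n\in\mathbb Z^3$ and $u\in\{0,\dots,a-1\}^3$. The electrons live on a set $\Omega\subset\{0,\dots,aL-1\}^3$, $L\ge3$, with indicator function $\chi$.

A real symmetric matrix $K$, supported in $\Omega\times\Omega$, contains the discretized kinetic energy and any short-range pseudopotentials. The nuclear charge $m$ is supported in $\Omega$. For some $B\ge1$,

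$$\|K\|\le B,\qquad |m|\le B,\qquad K(x,y)=0\ \text{ if } |x-y|>B. \tag{1}$$

The Coulomb coupling constant is absorbed in the unit of energy. For an integer $0<N<|\Omega|$, the full-resolution problem is

$$\text{(O)}\qquad \min_\gamma\ E(\gamma)=\operatorname{Tr}(K\gamma)+\tfrac12\|\rho_\gamma-m\|_G^2\qquad\text{s.t.}\quad 0\preceq\gamma\preceq\chi,\quad \operatorname{Tr}\gamma=N .$$

Let $P$ be a minimizer, and set $E_0=E(P)$, $V=G(\rho_P-m)$, and $H=K+V$.

**Piecewise Periodicity Assumption:** For $i=1,2,3$ there is a set $\mathcal J_i\subset\{-1,\dots,L-1\}$ of at most $J$ integers, containing $-1$ and $L-1$, with the following property. Whenever $x=an+u$ has $n_i\notin\mathcal J_i$,

$$\chi(x+ae_i)=\chi(x),\quad m(x+ae_i)=m(x),\quad K(x+ae_i,y+ae_i)=K(x,y)\ \text{ for all } y.$$

A rectangular crystal, film, or wire with a bounded number of rectangular inclusions and point defects satisfies this with $J$ independent of $L$.

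**Regularity Assumption:** The eigenvalues of $H$ on $\ell^2(\Omega)$ satisfy $\lambda_{N+1}-\lambda_N\ge2g>0$, and $|V|\le B$ on $\mathbb Z^3$.

By first-order optimality, $P$ minimizes $\operatorname{Tr}(H\gamma)$ over the feasible set. Hence $P$ is the spectral projector of $H$ below $\mu=(\lambda_N+\lambda_{N+1})/2$.

We now choose the representative cells. Fix an integer $p\ge2$ and let $\delta_i(n)=\operatorname{dist}(n,\mathcal J_i)$. Partition $\{0,\dots,L-1\}$ into intervals as follows.

- Each $n$ with $\delta_i(n)<2p$ forms an interval by itself.
- For $j\ge1$, the set where $2^jp\le\delta_i<2^{j+1}p$ has at most $2J$ components. Cut each into at most $2p$ intervals of at most $2^j$ points.

Every interval $I$ with more than one point then satisfies

$$p\,|I|\le\min_I\delta_i. \tag{2}$$

If $|I|\le p$, all points of $I$ are nodes. Otherwise take $p$ nodes with spacing $\lfloor|I|/p\rfloor$, starting at the left end. A cell $r$ is *representative* if its three indices are nodes. There are at most $C(Jp^2\log L)^3$ such cells. Let $\varphi_r(n)$ be the tensor-product Lagrange polynomial of $r$ on the product of intervals containing $r$, extended by zero.

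For $\alpha=(r,u,t)$ with $t\in\mathbb Z^3$ and $|t|\le p$, define a matrix with a single nonzero diagonal by

$$\Phi_\alpha(an+u,\,an+u+t)=\varphi_r(n)\,\chi(an+u)\,\chi(an+u+t).$$

There are $M\le CJ^3p^9\log^3L$ of these matrices. The interpolation operator is

$$TA=\sum_{\alpha=(r,u,t)}A(ar+u,\,ar+u+t)\,\Phi_\alpha .$$

On the main diagonal, $T$ is a cellwise interpolation of the density of the form [1, eq. (17)].

Substituting an interpolant into (O) would leave the constraint $0\preceq\gamma\preceq\chi$ at full size. Instead we use the fact that $P$ and $\chi-P$ are their own squares. For a symmetric $M\times M$ matrix $Y$, let

$$\Gamma(Y)=\sum_{\alpha,\beta}Y_{\alpha\beta}\,\Phi_\alpha\Phi_\beta^T,$$

so that $Y\succeq0$ implies $\Gamma(Y)\succeq0$. With the penalty parameter $\lambda=pL^2$, the reduced problem is

$$\text{(RO)}\qquad\begin{aligned}\min_{Y,Y'}\ \ &F(Y,Y')=E(\Gamma(Y))+\lambda\|\Gamma(Y+Y')-\chi\|_F+\lambda\,|\operatorname{Tr}\Gamma(Y)-N|\\ \text{s.t.}\ \ &Y,Y'\succeq0,\qquad \operatorname{Tr}Y\le M,\qquad\operatorname{Tr}Y'\le M .\end{aligned}$$

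This is a convex problem. Its definition involves only $p$ and the data of (O).

## 3. Analysis of the Reduced Problem

We first show that $P$ varies slowly from cell to cell. We then estimate the error of (RO) and the cost of solving it.

### 3.1. Regularity of the Ground State in the Cell Index

Fix a direction $i$ and put $s=ae_i$. For functions and matrices let $(\tau f)(x)=f(x+s)$ and $(\tau A)(x,y)=A(x+s,y+s)$, and set $D=\tau-1$. For matrix, matrix-vector, and entrywise products,

$$D^k(AA')=\sum_{j=0}^k\binom kj(D^jA)\,\tau^jD^{k-j}A'. \tag{3}$$

The first theorem applies to finite and infinite systems alike.

**Theorem 1.** *Let $K$ be a real symmetric matrix and $m$ a real function on $\mathbb Z^3$ satisfying (1), and let $V$ be real with $|V|\le B$. Suppose that $H=K+V$ has no spectrum in $(\mu-g,\mu+g)$ on $\ell^2(\mathbb Z^3)$, and that its spectral projector $P$ below $\mu$ satisfies $-\Delta V=\rho_P-m$.*

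*Let $\Sigma$ be the set of points $x$ at which $Dm(x)$ or the row $(DK)(x,\cdot)$ is nonzero. For any $L\ge3$ put*

$$d(x)=\min\{\operatorname{dist}(x,\Sigma),L\},\qquad d_k(x)=\min_{0\le j\le k}d(x+js).$$

*Then for all $k\ge1$ and all $x$,*

$$d_k(x)^k\Big(|D^kV(x)|+\sum_y|D^kP(x,y)|\Big)\le(C\log^3L)^k\,k!\,.$$

The proof uses four lemmas. We may assume $g\le1$ and $|\mu|\le2B+1$. All contour integrals are over the positively oriented rectangle with sides $\operatorname{Re}z=\mu$, $\operatorname{Re}z=-2B-2$, and $\operatorname{Im}z=\pm1$. With $R=(z-H)^{-1}$ we have $P=\frac1{2\pi\mathrm i}\oint R\,dz$ and $R(x,y)=R(y,x)$.

The Combes–Thomas estimate [11] gives $\nu\in(0,1]$, depending only on $B$ and $g$, such that on the contour

$$|R(x,y)|\le Ce^{-3\nu|x-y|}. \tag{4}$$

We write $W_k=D^kV$, and we measure the rows of a matrix by $[A](x)=\sum_ye^{\nu|x-y|}|A(x,y)|$.

**Lemma 1.** *The matrix*

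$$X(x,y)=-\frac1{2\pi\mathrm i}\oint R(x,y)\,(\tau R)(x,y)\,dz$$

*is real, symmetric, and positive semidefinite. Its row sums are*

$$b(x):=\sum_yX(x,y)=\frac1{4\pi\mathrm i}\oint\sum_y\big(DR(x,y)\big)^2dz . \tag{5}$$

*Moreover,*

$$(-\Delta+X)W_1=f,\qquad\text{with}\quad|f(x)|\le Ce^{-\nu d(x)}. \tag{6}$$

*Proof.* Let $\Pi,\Pi'$ be the spectral measures of $H,\tau H$. The residue theorem gives

$$X(x,y)=\iint\psi(t,t')\,d\Pi(t)(x,y)\,d\Pi'(t')(x,y),$$

where $\psi=1/|t-t'|$ if $t,t'$ lie on opposite sides of $\mu$, and $\psi=0$ otherwise. For a finitely supported real function $U$ and Borel sets $I,I'$,

$$\sum_{x,y}U(x)U(y)\,\Pi(I)(x,y)\,\Pi'(I')(x,y)=\|\Pi(I)U\Pi'(I')\|_F^2\ge0 .$$

This proves the first assertion.

For (5), use the entrywise identity $2R\,\tau R=R^2+(\tau R)^2-(DR)^2$. The sum $\sum_yR(x,y)^2=-\partial_zR(x,x)$ has zero contour integral, and the same holds for $\tau R$.

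Finally, $DR=R\,(W_1+DK)\,\tau R$. Integrate its diagonal and use $-\Delta W_1=D\rho_P-Dm$. This gives the equation in (6), with

$$f(x)=\frac1{2\pi\mathrm i}\oint(R\,DK\,\tau R)(x,x)\,dz-Dm(x).$$

The bound on $f$ follows from (4) and the definition of $\Sigma$. □

We next introduce weights. The functions $d_k$ are 1-Lipschitz, and

$$d_k(x)\le d_j(x+ls)\qquad\text{whenever } j,l\ge0,\ j+l\le k. \tag{7}$$

Let $\kappa=\nu/20$ and $\omega_k=\max\{d_k,k/\kappa\}$ for $k\ge1$. Let $\Theta_k$ be the set of functions

$$\theta(x)=S^{3/2}(S+|x-x_0|)^{-3},\qquad x_0\in\mathbb Z^3,\quad S\ge d(x_0)+ak+1/\kappa .$$

These satisfy $\|\theta\|\le C$, $\Theta_k\subset\Theta_{k-1}$, and $\tau^{-j}\Theta_k\subset\Theta_{k-j}$. The *weights of order $k$* are

$$w=\omega_k^{k+1}\theta,\qquad v=k\,\omega_k^k\theta,\qquad\theta\in\Theta_k .$$

We have $S+|x-x_0|\ge d(x)+1/\kappa\ge\omega_k(x)/k$. Hence, across an edge of the grid, $\log w$ changes by at most $5k/\omega_k\le5\kappa$, where $\omega_k$ denotes the smaller endpoint value. The same holds for $\log v$ and $\log\omega_k^k$. Summing along a shortest path gives, for $\zeta\in\{w,1/w,v,\omega_k^k\}$,

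$$\zeta(x)\le e^{5\kappa|x-y|}\zeta(y),\qquad|w(x)-w(y)|\le Ce^{6\kappa|x-y|}v(x). \tag{8}$$

In the same way, for any function $U$ and any $t\in\mathbb Z^3$,

$$\|\zeta\,(U(\cdot+t)-U)\|\le Ce^{6\kappa|t|}\|\zeta\nabla U\| . \tag{9}$$

At order $k$, call $x$ *far* if $d_k(x)\ge k/\kappa$, and *near* otherwise. At far points $\omega_k=d_k$, so (7) applies to $\omega_k$. At near points $\omega_k^{k+2}\le C^kk!$, and there we use only that $D$ at most doubles a supremum norm.

The quantities to be estimated are

$$\alpha_k=\sup_{\theta\in\Theta_k}\big(\|w\nabla W_k\|+\|vW_k\|\big),\qquad\beta_k=\sup_{\theta\in\Theta_k}\|\omega_k^k\theta W_k\|,\qquad u_k=\sup_xd_k^k|W_k|,$$

$$r_k=\sup_{z}\sup_xd_k^k\,[D^kR],\qquad q_k=\sup_{z}\sup_{\theta\in\Theta_k}\big\|d_k^k\theta\,[D^kR]\big\| .$$

They are finite because $d\le L$. Also $r_0\le C$ and $k\beta_k\le\alpha_k$.

**Lemma 2.** *For $k\ge1$,*

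$$r_k\le C\sum_{j=1}^k\binom kju_jr_{k-j}+C^kk!,\qquad q_k\le C\sum_{j=1}^k\binom kj\beta_jr_{k-j}+C^kk!\,.$$

*Proof.* Let $A=(z-H)D^kR$, so that $[A]\le C2^k$ everywhere. Applying (3) to $(z-H)R=1$ gives

$$A=\sum_{j=1}^k\binom kj(D^jH)\,\tau^jD^{k-j}R .$$

If $y$ is far, row $y$ of $D^jK$ vanishes for $1\le j\le k$. Therefore

$$[A](y)\le\sum_{j=1}^k\binom kj|W_j(y)|\,[D^{k-j}R](y+js).$$

By (4), $[D^kR](x)\le C\sum_ye^{-2\nu|x-y|}[A](y)$. Multiply by $\omega_k^k$ or by $\omega_k^k\theta$, and move this weight from $x$ to $y$ by (8). By (7) and Young's convolution inequality, the far points $y$ give the stated sums. The near points give $C^kk!$. □

**Lemma 3.** *We have $\alpha_1+\beta_1\le C$. For $k\ge2$,*

$$\beta_k\le C\alpha_{k-1}+C^kk!,\qquad\alpha_k\le C\big(k\beta_k+\mathcal A_k+(\beta_k\mathcal B_k)^{1/2}\big)+C^kk!, \tag{10}$$

*where*

$$\mathcal A_k=\sum_{j=1}^{k-1}\binom{k-1}j\bar r_j\,\alpha_{k-j},\qquad\bar r_j=\sum_{l=0}^j\binom jlr_lr_{j-l},$$

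$$\mathcal B_k=\sum_{\substack{n_1+n_2+n_3=k+2\\ n_1\ge2,\ n_2,n_3\ge1}}\frac{(k-1)!\;q_{n_1}r_{n_2}u_{n_3}}{(n_1-1)!\,(n_2-1)!\,(n_3-1)!}\,.$$

*Proof. Step 1: an energy inequality.* Let $\mathcal L=-\Delta+X$, and let $w,v$ be weights of order $k$. For bounded $W$, the symmetry of $\mathcal L$ gives

$$\langle w^2W,\mathcal LW\rangle=\langle wW,\mathcal LwW\rangle+\tfrac12\sum_{x,y}\mathcal L(x,y)(w(x)-w(y))^2W(x)W(y).$$

All sums converge absolutely since $w\in\ell^2$. Because $X\succeq0$, the first term on the right is at least

$$\|\nabla(wW)\|^2\ge\tfrac12\|w\nabla W\|^2-C\|vW\|^2 .$$

By (4) and (8), the second term is at most $C\|vW\|^2$ in modulus. Thus

$$\|w\nabla W\|^2\le2\langle w^2W,\mathcal LW\rangle+C\|vW\|^2. \tag{11}$$

We use this with $W=W_k$ and write $U=w^2W_k$. By (8), $\|w^{-1}\nabla U\|\le C\alpha_k$. From (3) and (6),

$$\mathcal LW_k=D^{k-1}f-\sum_{j=1}^{k-1}\binom{k-1}j(D^jX)\,\tau^jW_{k-j}. \tag{12}$$

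Since $|D^{k-1}f|\le C2^ke^{-\nu d_k}$, we have

$$|\langle U,D^{k-1}f\rangle|\le\beta_k\,\|\omega_k^{k+2}\theta D^{k-1}f\|\le C^kk!\,\beta_k. \tag{13}$$

*Step 2: the case $k=1$.* Equations (11)–(13) give $\alpha_1\le C(\beta_1+1)$. Let $\phi=\omega_1^2\theta^2$, which satisfies $|D\phi|\le C\tau(\omega_1\theta^2)$. Summation by parts and $|V|\le B$ give

$$\|\omega_1\theta W_1\|^2=-\sum_x(\tau V)\big(\phi\,DW_1+(D\phi)\,\tau W_1\big)\le C\|\theta\|\big(\|wDW_1\|+\|vW_1\|\big).$$

By (9), $\beta_1^2\le C\alpha_1\le C(\beta_1+1)$. Hence $\alpha_1+\beta_1\le C$.

*Step 3: the bound on $\beta_k$.* Let $k\ge2$. At far points $\omega_k^k\theta\le\omega_{k-1}^k\theta$, which is a weight $w$ of order $k-1$. Since $W_k=DW_{k-1}$, inequality (9) bounds the far part by $C\alpha_{k-1}$. The near part is at most $C^kk!$.

*Step 4: splitting the sum in (12).* Fix $1\le j\le k-1$ and put $Z=\tau^jW_{k-j}$. The matrix $D^jX$ is symmetric and has row sums $D^jb$. Therefore

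$$\langle U,(D^jX)Z\rangle=\langle U,(D^jb)Z\rangle-\tfrac12\sum_{x,t}D^jX(x,x+t)\,\big(U(x+t)-U(x)\big)\big(Z(x+t)-Z(x)\big). \tag{14}$$

By (3), (7), and $j+1\le k$,

$$d_k(x)^j\,|D^jX(x,x+t)|\le C\bar r_j\,e^{-\nu|t|}.$$

At far points, (7) also gives $w\,d_k^{-j}\le\tau^jw'$, where $w'=\omega_{k-j}^{k-j+1}\,\tau^{-j}\theta$ is a weight of order $k-j$. Apply the Cauchy–Schwarz inequality in $x$, and then (9) with the weights $1/w$ and $w'$. The far points $x$ contribute to the double sum in (14) at most

$$C\bar r_j\,\alpha_k\alpha_{k-j}\sum_te^{(12\kappa-\nu)|t|}\le C\bar r_j\,\alpha_k\alpha_{k-j}.$$

At near points use $|D^jX(x,x+t)|\le C2^je^{-\nu|t|}$, $|Z|\le2^{k-j}B$, and $w\le C^kk!\,\theta$. These points contribute at most $C^kk!\,\alpha_k$. After summation over $j$, the double sums contribute at most $\alpha_k(C\mathcal A_k+C^kk!)$.

*Step 5: the row sums.* It remains to estimate $\langle U,h\rangle$, where

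$$h=\sum_{j=1}^{k-1}\binom{k-1}j(D^jb)\,\tau^jW_{k-j}.$$

By (3) and (5),

$$|h|\le C\oint\sum\frac{(k-1)!\;[D^{n_1}R]\;\tau^{n_1-1}[D^{n_2}R]\;\tau^{n_1+n_2-2}|W_{n_3}|}{(n_1-1)!\,(n_2-1)!\,(n_3-1)!}\,|dz| .$$

The sum runs over positive integers with $n_1+n_2+n_3=k+2$ and $n_1+n_2=j+2\ge3$.

Distribute the weight $d_k^{k+2}$ among the three factors by (7). One of $n_1,n_2$ is at least 2. Estimate that factor, multiplied by $\theta$, in $\ell^2$, and the other two in the supremum norm. This is allowed because $\theta\in\Theta_{n_1}$ and $\tau^{1-n_1}\theta\in\Theta_{n_2}$. We obtain $\|d_k^{k+2}\theta h\|\le C\mathcal B_k$. Using $|h|\le C4^k$ at near points, we conclude that

$$|\langle U,h\rangle|\le\beta_k\,(C\mathcal B_k+C^kk!).$$

Insert these bounds into (11) and take the supremum over $\theta$:

$$\alpha_k^2\le Ck^2\beta_k^2+\alpha_k(C\mathcal A_k+C^kk!)+C\beta_k\mathcal B_k .$$

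This implies (10). □

Differences are available in one direction only. They suffice for a pointwise bound because, in the two remaining dimensions, $H^1$ fails to embed in $L^\infty$ only by a logarithm.

**Lemma 4.** *For $k\ge1$,*

$$u_k\le C(\log L)^{1/2}\big(k\alpha_k^2+\alpha_k\alpha_{k+1}\big)^{1/2}+C^kk!\,.$$

*Proof.* Fix $x_0$ and let $\delta=d_k(x_0)$. If $\delta<20ak$, then $\delta^k|W_k(x_0)|\le C^kk!$. Otherwise set $l=\lfloor\delta/(10ak)\rfloor$, so that $2\le l\le L$. Consider the parallel squares

$$Q_n=\{x_0+ns+t:\ t_i=0,\ |t|_\infty\le l\},\qquad0\le n\le l .$$

On these squares $d_k\ge d_{k+1}\ge\delta\,(1-\frac{2}{5k})$. Center $\theta$ at $x_0$ with $S=d(x_0)+a(k+1)+1/\kappa$. Then $\theta\in\Theta_{k+1}$ and $\delta\le S\le C\delta$, so $\theta\ge c\delta^{-3/2}$ on the squares.

Let $|W|_n^2$ be the sum of the squared differences of $W$ over the edges of $Q_n$, plus $l^{-2}\sum_{Q_n}W^2$. The lower bounds on the weights give

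$$\sum_n|W_k|_n^2\le C\delta^{1-2k}\alpha_k^2,\qquad\sum_n|W_{k+1}|_n^2\le C\delta^{-1-2k}\alpha_{k+1}^2 .$$

By the triangle inequality, $\big||W_k|_{n+1}-|W_k|_n\big|\le|W_{k+1}|_n$. Telescoping from an index where $|W_k|_n$ is smallest yields

$$|W_k|_0^2\le\frac1l\sum_n|W_k|_n^2+2\Big(\sum_n|W_k|_n^2\sum_n|W_{k+1}|_n^2\Big)^{1/2}\le C\delta^{-2k}\big(k\alpha_k^2+\alpha_k\alpha_{k+1}\big).$$

Finally, expand $W$ on $Q_0$ in the cosine basis. The Cauchy–Schwarz inequality gives

$$|W(x_0)|^2\le C|W|_0^2\sum_{0\le j_1,j_2\le2l}\frac1{1+j_1^2+j_2^2}\le C\log l\;|W|_0^2 .$$

Taking $W=W_k$ completes the proof. □

**Proof of Theorem 1.** Let $\Lambda_0=C_*\log^3L$, with $C_*$ large and to be chosen. Define

$$\Lambda=\max\Big\{\Lambda_0,\ \sup_{k\ge2}\big(k^3\alpha_k/k!\big)^{1/(k-1)}\Big\}.$$

The trivial bound $\alpha_k\le Ck2^k\max\{L,k/\kappa\}^{k+1}$ shows that the sequence in this supremum has upper limit at most $2e/\kappa<\Lambda_0$. Thus $\Lambda$ is finite, and if $\Lambda>\Lambda_0$ the supremum is attained.

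By definition, $\alpha_k\le\Lambda^{k-1}k!\,k^{-3}$ for $k\ge2$, and by Lemma 3, $\alpha_1\le C$. We shall improve the first bound by a factor of two. The constants below do not depend on $\Lambda$ or $C_*$. Put

$$\eta=(\log L/\Lambda)^{1/2},\qquad\Psi_k=\Lambda^kk!\,k^{-5/2},$$

and note that

$$\sum_{j=1}^{k-1}\binom kj\Psi_j\Psi_{k-j}\le C\Psi_k. \tag{15}$$

For large $C_*$ and $k\ge2$, each remainder $C^kk!$ in the lemmas is at most $C\Lambda^{k-2}k!\,k^{-4}$. For $k=1$ it is at most $C\eta\Psi_1$. Lemmas 3 and 4 therefore give

$$\beta_k\le C\Lambda^{k-2}k!\,k^{-4}\quad(k\ge2),\qquad\beta_k\le C\Lambda^{-1}\Psi_k,\quad u_k\le C\eta\Psi_k\quad(k\ge1).$$

By Lemma 2, for some constant $C_1$,

$$r_k\le C_1\eta\Psi_k+C_1\eta\sum_{j=1}^{k-1}\binom kj\Psi_jr_{k-j}.$$

Since $\eta\le C_*^{-1/2}$ is small, induction and (15) give $r_k\le2C_1\eta\Psi_k$ for all $k\ge1$. Using (15), the second inequality of Lemma 2, and $\Lambda^{-1}\le\eta$, we then obtain

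$$\bar r_k\le C\eta\Psi_k\quad(k\ge1),\qquad q_k\le C\eta\Lambda^{-1}\Psi_k\quad(k\ge2).$$

Consequently,

$$\mathcal A_k\le C\eta\Lambda^{k-1}(k-1)!\sum_{j=1}^{k-1}j^{-5/2}(k-j)^{-2}\le C\eta\,\Lambda^{k-1}k!\,k^{-3},$$

$$\mathcal B_k\le C\eta^3\Lambda^{k+1}(k-1)!\sum_{n_1+n_2+n_3=k+2}(n_1n_2n_3)^{-3/2}\le C\eta^3\Lambda^{k+1}k!\,k^{-5/2}.$$

Substitution in (10) gives, for every $k\ge2$,

$$\alpha_k\le C\big(\Lambda^{-1}+\eta+(\eta^3\Lambda)^{1/2}\big)\,\Lambda^{k-1}k!\,k^{-3}.$$

Here $\eta^3\Lambda=(\log^3L/\Lambda)^{1/2}\le C_*^{-1/2}$, so the prefactor is at most $1/2$ for large $C_*$. No term of the supremum then equals $\Lambda$, and hence $\Lambda=\Lambda_0$. The bounds on $u_k$ and $r_k$, together with $D^kP=\frac1{2\pi\mathrm i}\oint D^kR\,dz$, prove the theorem. □

### 3.2. The Interpolate and Optimize Case: Error of the Convex Reduced Problem

We return to the problems (O) and (RO).

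**Theorem 2.** *Suppose that (1) and the Piecewise Periodicity and Regularity Assumptions hold. There are $C,c>0$, depending only on $a,B,g$, such that the following hold for $p\ge C\log^3L$.*

*(i) The Interpolation Assumption holds in the form $\|P-TP\|_F\le e^{-cp}$.*

*(ii) The optimal value of (RO) lies between $E_0$ and $E_0+e^{-cp}$.*

*(iii) If $(Y,Y')$ is feasible and $F(Y,Y')\le E_0+\epsilon$ with $\epsilon\le1$, then*

$$\|\Gamma(Y)-P\|_F^2\le(1+2/g)\,\epsilon,\qquad\|\rho_{\Gamma(Y)}-\rho_P\|_G^2\le2\epsilon .$$

**Proof.** *(i)* Replace $K$ by $K+3B(1-\chi)$. The spectrum of $H$ outside $\Omega$ is then at least $2B\ge\mu+g$, so $P$ is the spectral projector on all of $\mathbb Z^3$. Theorem 1 applies in each direction, with $3B$ in place of $B$. For cells of the cube it applies with $d(an+u)\ge\delta_i(n_i)$. Write $\Lambda=C\log^3L$ for the constant in that theorem.

Fix $u,t$ and let $f(n)=P(an+u,an+u+t)$. Let $T_i$ be the piecewise Lagrange interpolation in $n_i$. It is exact on intervals with $|I|\le p$. On any other interval, with nodes $z_1,\dots,z_p$, its error at a point $z$ that is not a node equals

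$$f[z_1,\dots,z_p,z]\prod_j(z-z_j).$$

A divided difference on $p+1$ distinct integers of $I$ is a convex combination of divided differences on $p+1$ consecutive integers of $I$. This follows by induction on $y_p-y_0$ from the identity

$$(y_p-y_0)f[y_0,\dots,y_p]=(y-y_0)f[y_0,\dots,y_{p-1},y]+(y_p-y)f[y,y_1,\dots,y_p],$$

where $y_0<\dots<y_p$ and $y$ is a missing integer between $y_0$ and $y_p$. On consecutive integers, the divided difference is an entry of $D^pP/p!$. By (2) and Theorem 1,

$$|f-T_if|\le|I|^p\Big(\frac{\Lambda}{p|I|}\Big)^p=(\Lambda/p)^p .$$

If the nodes have spacing $l$, then $|I|\le2pl$. The norm of $T_i$ on $\ell^\infty$ is therefore at most

$$\sum_{j=0}^{p-1}\frac{(2p)^{p-1}}{j!\,(p-1-j)!}=\frac{(4p)^{p-1}}{(p-1)!}\le(4e)^p .$$

Now $1-T_1T_2T_3=(1-T_1)+T_1(1-T_2)+T_1T_2(1-T_3)$. Hence the entries of $P-TP$ with $|t|\le p$ are at most $3(16e^2\Lambda/p)^p$, which is at most $3e^{-p}$ once $p\ge16e^3\Lambda$. The other entries are at most $Ce^{-3\nu p}$ by (4). There are at most $(aL)^6$ nonzero entries, and $p\ge C\log^3L$ absorbs this factor.

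*Lower bound in (ii).* From now on we work on $\ell^2(\Omega)$. For every symmetric $\gamma$,

$$E(\gamma)-E_0=\operatorname{Tr}H(\gamma-P)+\tfrac12\|\rho_\gamma-\rho_P\|_G^2. \tag{16}$$

Let $(Y,Y')$ be feasible, and put

$$\gamma=\Gamma(Y),\qquad\gamma'=\Gamma(Y'),\qquad Z=\gamma+\gamma'-\chi,\qquad P'=\chi-P .$$

Split $H-\mu=H_+-H_-$ into positive and negative parts, so that $H_+\succeq gP'$ and $H_-\succeq gP$. Then

$$\operatorname{Tr}H(\gamma-P)=\operatorname{Tr}(H_+\gamma)+\operatorname{Tr}(H_-\gamma')-\operatorname{Tr}(H_-Z)+\mu(\operatorname{Tr}\gamma-N).$$

Both $\|H_-\|_F\le4B(aL)^{3/2}$ and $|\mu|\le2B$ are at most $\lambda/2$. Since $\gamma,\gamma'\succeq0$, the number $\sigma=\operatorname{Tr}(P'\gamma)+\operatorname{Tr}(P\gamma')$ is nonnegative, and

$$F(Y,Y')-E_0\ge g\sigma+\tfrac12\|\rho_\gamma-\rho_P\|_G^2+\tfrac\lambda2\big(\|Z\|_F+|\operatorname{Tr}\gamma-N|\big)\ge0. \tag{17}$$

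*Upper bound in (ii).* Let $y,y'\in\mathbb R^M$ be the representative entries of $P$ and $1-P$. These entries are at most 1 in modulus, so $Y=yy^T$ and $Y'=y'y'^T$ are feasible. We have

$$\Gamma(Y)=(TP)(TP)^T,\qquad\Gamma(Y')=(\chi-TP)(\chi-TP)^T .$$

Let $\epsilon_0=\|P-TP\|_F\le1$. Since $P$ and $P'$ are projectors, $\Gamma(Y)$ and $\Gamma(Y')$ differ from them by at most $3\epsilon_0$ in the Frobenius norm. By (16), $F(Y,Y')-E_0\le CpL^4\epsilon_0$. Part (i) gives the claim after adjusting $C$ and $c$.

*(iii)* The bound on the density follows from (17). Since $\gamma-P=(P'-\gamma')+Z$ and $\operatorname{Tr}(\gamma\gamma')\ge0$,

$$\|\gamma-P\|_F^2=\operatorname{Tr}(\gamma-P)(P'-\gamma')+\operatorname{Tr}(\gamma-P)Z\le\sigma+\|Z\|_F\|\gamma-P\|_F .$$

Hence $\|\gamma-P\|_F^2\le2\sigma+\|Z\|_F^2$. By (17), $\sigma\le\epsilon/g$ and $\|Z\|_F\le\epsilon$. □

The conclusion is global. Because (RO) is convex, each of its local minimizers is a global one and satisfies (iii) with $\epsilon=e^{-cp}$.

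### 3.3. Computational Cost

As observed in [1, Section 3.3], a reduced problem may have few variables and still require a sum over all cells. We show that (RO) does not.

The input consists of $L$, $N$, the sets $\mathcal J_i$, and the data on one cell from each of the at most $J^3$ periodic boxes. Arithmetic operations, comparisons, and evaluations of elementary functions on real numbers have unit cost. Rounding to integers is needed only for numbers of size $e^{O(p)}$.

**Theorem 3.** *Fix $a,B,g$. There is a deterministic algorithm with the following property. Suppose that (O) satisfies (1) and the Piecewise Periodicity and Regularity Assumptions, and let $0<\epsilon\le1/2$. Then the algorithm returns a number $\widetilde E$ and a matrix $Y$ with*

$$|\widetilde E-E_0|\le\epsilon,\qquad\|\Gamma(Y)-P\|_F\le\epsilon,$$

*in at most $C\,(J\log(L/\epsilon))^{C_0}$ operations, where $C_0$ is an absolute constant. Any entry of $\Gamma(Y)$ can be evaluated within the same bound.*

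Call a function on $\mathbb Z^3$ *elementary* if it is a product $f_1(x_1)f_2(x_2)f_3(x_3)$ of the following kind. Each $f_i$ is a polynomial of degree at most $4p$ on a finite arithmetic progression with difference $a$, and is zero elsewhere.

**Lemma 5.** *Let $f,f'$ be elementary and $\ell=\log(1/\epsilon)\ge1$. Then $\langle f,Gf'\rangle$ can be computed with error at most $C\epsilon\|f\|_{\ell^1}\|f'\|_{\ell^1}$ in a number of operations polynomial in $p$ and $\ell$.*

*Proof.* It suffices to approximate $G$ uniformly, to within $C\epsilon$, by a kernel for which the sum can be evaluated exactly.

Let $t_j=e^{j/\ell}$. The trapezoidal rule for $1/\sigma=\int_{\mathbb R}\exp(y-\sigma e^y)\,dy$ satisfies

$$\Big|\frac\sigma\ell\sum_{j\in\mathbb Z}t_je^{-\sigma t_j}-1\Big|\le Ce^{-\ell}\qquad\text{for all }\sigma>0,$$

by Poisson summation [6]. Apply this to the Fourier symbol of $-\Delta$. Up to an error $C\epsilon$,

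$$G(x)=\frac1\ell\sum_jt_j\prod_{i=1}^3h_{t_j}(x_i),\qquad h_t(n)=\frac1{2\pi}\int_{-\pi}^\pi e^{-t(2-2\cos\xi)+\mathrm in\xi}\,d\xi .$$

Since $0\le h_t\le\min\{1,Ct^{-1/2}\}$, the terms with $t_j\notin[\epsilon,\epsilon^{-2}]$ contribute at most $C\epsilon$. There remain $O(\ell^2)$ terms, of total weight $O(\epsilon^{-2})$. It is thus enough to approximate each $h_t$ to within $C\epsilon^3$.

The function $h_t$ is a probability distribution with $\sum_nh_t(n)e^{yn}=e^{2t(\cosh y-1)}$. Markov's inequality with $y=\min\{1,(\ell/t)^{1/2}\}$ gives

$$\sum_{|n|>n_t}h_t(n)\le2\epsilon^3,\qquad n_t=\big\lceil5\max\{\ell,(t\ell)^{1/2}\}\big\rceil .$$

Put $Q=2n_t+1$ and $\xi_j=2\pi j/Q$. Periodizing $h_t$ with period $Q$ shows that, up to an error $2\epsilon^3$,

$$h_t(n)=\mathbf 1_{|n|\le n_t}\ \frac1Q\sum_{|j|\le n_t}e^{-t(2-2\cos\xi_j)}\,e^{\mathrm in\xi_j}.$$

If $t\le\ell$, this sum has $O(\ell)$ terms. If $t>\ell$, then $t(2-2\cos\xi_j)\ge cj^2/\ell$, so the terms with $|j|>C\ell$ can be dropped at a cost of $\epsilon^3$.

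We are left with polynomially many sums of the form

$$\sum_{|x-x'|\le n_t}f_i(x)f_i'(x')\,e^{\mathrm i\xi(x-x')}.$$

Write $x=an+u$ and $x'=an'+u'$. The range of $n$ splits into a bounded number of intervals on which each limit of the sum over $n'$ is either a constant or $n$ plus a constant.

For a polynomial $\pi$, an indefinite sum of $\pi(n)\zeta^n$ is $\tilde\pi(n)\zeta^n$, where $\zeta\tilde\pi(n+1)-\tilde\pi(n)=\pi(n)$. This is a triangular system for the coefficients of $\tilde\pi$, and the degree rises by at most one. Applying it to the inner sum and then to the outer sum evaluates the double sum in a number of operations polynomial in $p$. □

**Proof of Theorem 3.** Let $\epsilon_1=\epsilon^2/(4+8/g)$. Choose $p=\lceil C(\log^3L+\log(1/\epsilon))\rceil$ so that Theorem 2 holds with $e^{-cp}\le\epsilon_1$. In this proof "polynomial" means polynomial in $J$ and $p$. We may assume $J\le L+1$, so that $L$ and $M$ are at most $e^{Cp}$.

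The function $F$ is determined by $N$, $|\Omega|$, the traces

$$\operatorname{Tr}(\Phi_\alpha\Phi_\beta^T),\qquad\operatorname{Tr}(K\Phi_\alpha\Phi_\beta^T),\qquad\operatorname{Tr}(\Phi_\alpha\Phi_\beta^T\Phi_{\alpha'}\Phi_{\beta'}^T),$$

and the Gram matrix, in the Coulomb inner product, of $m$ and the densities of the matrices $\Phi_\alpha\Phi_\beta^T$.

The functions $\chi$ and $m$, and each diagonal of $K$, are sums of at most $a^3J^3$ elementary functions of degree zero. The diagonal of $\Phi_\alpha$ is a sum of polynomially many elementary functions of degree less than $p$, each bounded by $(4e)^{3p}$. Translates and products of elementary functions are elementary as long as the degree stays at most $4p$. Each trace therefore reduces to polynomially many one-dimensional power sums, which are computed exactly.

For any fixed $C'$, Lemma 5 gives the entries of the Gram matrix to within $e^{-C'p}$ at polynomial cost. Adding $(M^2+1)e^{-C'p}$ times the identity makes the computed symmetric matrix positive semidefinite. For large $C'$ we obtain an explicit convex function $\widetilde F$ with $|\widetilde F-F|\le\epsilon_1$ on the feasible set.

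We minimize $\widetilde F$ by the ellipsoid method [4, Section 5.2]. Consider a convex body in $\mathbb R^n$ that contains a ball of radius $r$ and lies in a given ball of radius $r'$, and a convex function of oscillation $\mathcal V$ on it. The method returns a feasible $\epsilon_1$-minimizer after $O(n^2\log(2+\mathcal Vr'/(\epsilon_1r)))$ steps. Each step uses a separation test, a value and a subgradient, and $O(n^2)$ further operations.

Here $n=M(M+1)$, $r=1/2$, $r'=2M$, and we may take $\mathcal V=e^{Cp}$. Separation from the semidefinite cone is done by symmetric Gaussian elimination. The total cost is therefore polynomial.

The resulting point satisfies $F\le E_0+4\epsilon_1$. Let $\widetilde E$ be the value of $\widetilde F$ there. Parts (ii) and (iii) of Theorem 2 give both error bounds. Finally, an entry of $\Gamma(Y)$ is a sum of $M^2$ explicit products, because each $\Phi_\alpha$ has a single diagonal. □

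## 4. Justification of the Assumptions

The Piecewise Periodicity Assumption can be read off from the data, whereas the Regularity Assumption concerns the solution. We show that its bound on $V$ is automatic for a class of neutral systems. We then give a family in which the whole assumption holds at every size.

### 4.1. Neutral Systems with Smeared Nuclei

**Proposition 1.** *Suppose that $\lambda_{N+1}>\lambda_N$, that $N=\sum_xm(x)$, and that $m_0\le m\le1-m_0$ on $\Omega$ for some $m_0>0$. Then $|V|\le2\|K\|/\sqrt{m_0}$ on $\mathbb Z^3$.*

*Proof.* Let $\vartheta\ge0$ be the equilibrium measure of $\Omega$. It is supported in $\Omega$ and satisfies $G\vartheta=1$ there. Neutrality gives $\langle\vartheta,V\rangle=0$, so $\min_\Omega V\le0\le\max_\Omega V$. Since $V$ is harmonic outside $\Omega$ and vanishes at infinity, these are its extreme values on $\mathbb Z^3$.

At a maximum point $x\in\Omega$ we have $-\Delta V(x)\ge0$, so $\rho_P(x)\ge m_0$. Let $\mathbf 1_x$ be the unit vector at $x$. If $V(x)>\mu$, then

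$$\|K\|^2\ge\|(H-V(x))\mathbf 1_x\|^2\ge(V(x)-\mu)^2\rho_P(x).$$

Thus $\max V\le\mu+\|K\|/\sqrt{m_0}$. The same argument with $\chi-P$ gives $\min V\ge\mu-\|K\|/\sqrt{m_0}$. Subtract these bounds and use $\min V\le0\le\max V$. □

For such systems, the gap is the only hypothesis on the solution in Theorems 2 and 3.

### 4.2. A Molecular Crystal with Charged Impurities

Let $\Omega$ be a finite disjoint union of pairs of neighboring grid points, called molecules, and let $N=|\Omega|/2$. Fix $t>0$. Set $K(x,y)=-t$ when $\{x,y\}$ is a molecule. Let $|K(x,y)|\le t/20$ for other neighbors in $\Omega$, and let all remaining entries vanish. Take $m=\chi/2+m_1$, where the impurity charge $m_1$ is supported in $\Omega$ and need not be neutral.

**Proposition 2.** *If $G(0)\|m_1\|_{\ell^1}\le t/4$, then $|V|\le t/4$ and $\lambda_{N+1}-\lambda_N\ge t$, whatever the size and shape of $\Omega$.*

*Proof.* The intramolecular part of $K$ has eigenvalues $\pm t$, each of multiplicity $N$. The rest of $K$ has norm at most $t/4$. The projector $P_0$ onto the negative spectrum of $K$ is therefore feasible for (O), and it minimizes $\operatorname{Tr}(K\gamma)$.

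Conjugation by $(-1)^{|x|}$ changes the sign of $K$, so $\rho_{P_0}=\chi/2$. From $E(P)\le E(P_0)$ we obtain $\|\rho_P-m\|_G\le\|m_1\|_G$. By the Cauchy–Schwarz inequality,

$$|V(x)|\le G(0)^{1/2}\|\rho_P-m\|_G\le G(0)\|m_1\|_{\ell^1}\le t/4 .$$

Hence $\lambda_N\le-t/2$ and $\lambda_{N+1}\ge t/2$. □

For periodic arrangements of such molecules in a rectangular block, with a bounded number of point impurities satisfying this condition, Theorems 2 and 3 hold with no hypothesis on the solution.

## 5. Conclusion and Future Work

For piecewise periodic reduced Hartree–Fock problems on a fixed grid, a gap and a bounded potential imply the Interpolation Assumption of [1], with exponentially small error. Interpolating square roots of the density matrix and of its complement gives a convex reduced problem. That problem can be formed and solved globally at a cost polylogarithmic in the volume and the inverse accuracy.

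The constants depend on the grid through $a$, $B$, and $g$, and we have not studied the continuum limit. The results do not cover metals, oblique facets, or relaxation of the nuclei. Exchange-correlation terms are also excluded, since they generally destroy the positivity used in (11) and the convexity of (RO). For those models, the natural next step is a local version of the theory under a second-order sufficient condition.
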